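\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\id}{id}

\title{\bf Instrumental Variable Identification of Marginal Structural Models under Persistent Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
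\maketitle

\begin{abstract}
\citet{michael} identified marginal structural mean models with a time-varying instrumental variable, provided that unmeasured confounders do not predict compliance. They also showed that their weighting approach needs a condition of this kind. We prove that the condition can be removed when the unmeasured confounder is a persistent, time-homogeneous Markov process. The confounder may respond to treatment, and it may modify compliance and treatment effects arbitrarily. Three forms of persistence suffice: an invertible transition matrix on a finite space, a probability above one half of staying unchanged between visits on an arbitrary space, or reversible evolution in continuous time. Under relevance and positivity conditions, the counterfactual law of every treatment regime is then identified for the whole population. No monotonicity, effect homogeneity, proxy variable or completeness of the observed variables is assumed. We show that invertibility, the threshold one half, and our relevance condition are sharp. We also construct estimators that converge at a polynomial rate over arbitrary latent spaces and at the root-$n$ rate over finite ones.
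\end{abstract}

\section{Introduction}

Marginal structural models (MSMs) describe how a population would respond to a sequence of treatments \citep{robins1998}. They are usually identified by sequential randomization, which requires that every confounder be measured at every visit. Robins left open whether instrumental variables (IVs) could take the place of that requirement. \citet{michael} showed that they can, under \emph{independent compliance type}: the additive effect of the instrument on treatment must not vary with any unmeasured confounder. This is a demanding restriction. The unrecorded illness that confounds a treatment is often also the reason that a patient ignores advice about it. Yet their partial converse shows that weights adapted to the observed history cannot avoid some such restriction.

In this paper we show that population effects can be identified even when unmeasured confounders predict compliance. We use a feature of longitudinal studies that has no counterpart for a point treatment: the instrument is applied repeatedly to a confounder that persists from visit to visit. Our main result, Theorem~\ref{thm:id}, concerns time-homogeneous Markov models with a persistent confounder. It states that a relevant instrument identifies the counterfactual law under every regime. The confounder may be continuous or infinite-dimensional, may change at every visit, and may be affected by earlier treatment, while all observed variables may be binary. Theorem~\ref{thm:converse} shows how much persistence is needed. For example, among confounders that stay unchanged between visits with probability at least $\sigma$, identification holds if and only if $\sigma>1/2$. Persistence is a substantive assumption, but an investigator can make it more plausible by scheduling visits closer together.

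Earlier IV methods for population effects of time-varying treatments restrict the heterogeneity either of compliance or of treatment effects. Independent compliance type originates with \citet{wang2018}. It has been carried over to Cox models \citep{cui2023}, reinforcement learning \citep{fu2022} and general instruments \citep{chen2025}. Restrictions on effects include structural nested models \citep{robins1994}, rank similarity \citep{han2021}, and absence of additive interaction between treatment and confounder \citep{xu2023}. Without such restrictions, the literature gives bounds \citep{chen2023} or effects among compliers \citep{sojitra2024}. The instrumented hidden Markov model of \citet{wang2026} is of the latter type, and its latent trajectory is unaffected by treatment. Long panels are known to reveal effects when the latent type is \emph{fixed} over time \citep{chernozhukov2013,depaula2026}, because each subject's type is eventually learned. A confounder that keeps moving is in general never learned, however long the follow-up.

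Two other literatures allow a moving latent state. Proximal methods use proxies that satisfy completeness conditions \citep{tennenholtz2020,ying2023}. Closest to our work, \citet{hu2012} and \citet{higgins2025} identify the whole transition kernel of a partly hidden Markov process from a few periods. They use injectivity or rank conditions, under which the observed variables distinguish all latent states. We impose no such condition. Our latent model is in general not identified, although its counterfactual laws are. We borrow the observation that a quotient of two operators can be a multiplication operator \citep{hu2008,hu2012}, and the representation of observed laws by operator products \citep{jaeger2000}. Our contribution is to show that an instrument places the \emph{interventional} operators in a closure of the algebra generated by the observed ones, so that no operator has to be reconstructed or diagonalized.

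Section~\ref{sec:background} fixes notation and recalls the role of independent compliance type. Section~\ref{sec:id} gives the identification theorem, and Section~\ref{sec:converse} its converses. Section~\ref{sec:estimation} treats estimation, and Section~\ref{sec:discussion} discusses limitations. The theorems are proved in the appendices.

\section{Background}\label{sec:background}

At visit $t=1,2,\ldots$ a subject has measured covariates $L_t\in\cL$ and unmeasured confounders $U_t\in\cU$. An instrument $Z_t\in\cZ$ is then drawn, a treatment $A_t\in\cA$ is taken, and an outcome $Y_t$ is recorded. The sets $\cL,\cZ,\cA$ are finite. The space $\cU$ and the outcome space are standard Borel, and $\cU$ is unknown. Write $S_t=(L_t,U_t)$ and let $\mu$ be the law of $S_1$, which need not be stationary. The data from $N$ visits are
\[
O_N=(L_1,Z_1,A_1,Y_1,\ldots,L_N,Z_N,A_N,Y_N,L_{N+1}).
\]
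For a regime $\ol a=(a_1,\ldots,a_T)$, let $Y_{T,\ol a}$ be the potential outcome at visit $T$. A marginal structural mean model (MSMM) specifies
\begin{equation}\label{eq:msmm}
\EE(Y_{T,\ol a})=m_\beta(\ol a),\qquad \ol a\in\cA^T,
\end{equation}
where $\beta\mapsto m_\beta$ is one-to-one. We distinguish the horizon $T$ of the causal question from the length $N$ of follow-up.

For a binary instrument and treatment, the compliance score is
\[
\Delta(s)=\PP(A_t=1\mid Z_t=1,S_t=s)-\PP(A_t=1\mid Z_t=0,S_t=s).
\]
In a Markov model, independent compliance type says that $\Delta(l,u)$ is free of $u$. Let $e_t(z)=\PP(Z_t=z\mid O_{t-1})$ and
\begin{equation}\label{eq:W}
W_t(a)=\frac{(-1)^{Z_t-a}\,\ind\{A_t=a\}}{e_t(Z_t)}.
\end{equation}
The identity of \citet{michael} then reads $\EE(Y_{T,\ol a})=\EE\{Y_T\prod_{t\le T}W_t(a_t)/\Delta(L_t)\}$. If the score does depend on $u$, this approach fails even for $T=1$ without covariates, where it returns
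\[
\frac{\EE\{W_1(a)Y_1\}}{\EE\{W_1(a)\}}=\frac{\EE\{\Delta(U_1)Y_{1,a}\}}{\EE\{\Delta(U_1)\}}.
\]
To remove the bias one must divide by a function of $U_t$ without observing $U_t$. We shall do this using the subject's later visits.

\section{Identification under persistent confounding}\label{sec:id}

The kernels in the first two assumptions do not depend on $t$.

\begin{assumption}[Markov dynamics and exclusion restriction]\label{a:dyn}
Given all variables up to and including $A_t$, the pair $(Y_t,S_{t+1})$ has law $Q_{A_t}(S_t,\cdot)$. Under a regime $\ol a$, the counterfactual process starts from $\mu$ and moves by $Q_{a_1},Q_{a_2},\ldots$. The marginal law of $S_{t+1}$ under $Q_a((l,u),\cdot)$ has the form
\begin{equation}\label{eq:factor}
g_a(l'\mid l,u)\,R_{l'}(u,du')
\end{equation}
for probability kernels $g_a$ and $R_{l'}$.
\end{assumption}

The second sentence is the g-formula that would apply if $U_t$ were measured. The factorization \eqref{eq:factor}, which is that of \citet{hu2012}, updates the covariates first and the confounder second. By recording $A_t$ in $L_{t+1}$, we allow treatment to affect both the next confounder and the next treatment. The outcome may depend on $(S_t,A_t,S_{t+1})$ in any way.

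\begin{assumption}[Treatment mechanism]\label{a:trt}
Given all variables up to and including $Z_t$, the event $A_t=a$ has probability $p(a\mid Z_t,S_t)$.
\end{assumption}

\begin{assumption}[IV independence and positivity]\label{a:iv}
Given all earlier variables, measured or not, the event $Z_t=z$ has probability $e_t(z)$. These probabilities are bounded away from zero.
\end{assumption}

The law of the instrument may thus depend on time and on the whole observed past. Write $p(s)$ for the $|\cZ|\times|\cA|$ matrix with entries $p(a\mid z,s)$.

\begin{assumption}[IV relevance]\label{a:rel}
For every $s$, the matrix $p(s)$ has rank $|\cA|$.
\end{assumption}

In the binary case this says only that $\Delta(s)\ne0$. Both the size and the sign of $\Delta$ may vary with the confounder. The next assumption is a positivity condition on the measured covariates.

\begin{assumption}[Covariate values can recur]\label{a:rec}
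\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The function $h(l,u)=|\cZ|^{-1}\sum_{a,z}p(a\mid z,l,u)\,g_a(l\mid l,u)$ is bounded away from zero.
\item For all $l,u,a$ there are $k\ge1$, treatments $a_1=a,a_2,\ldots,a_k$, and values $l_1=l,l_2,\ldots,l_{k+1}=l$ such that $\prod_{i\le k}g_{a_i}(l_{i+1}\mid l_i,u)>0$.
\end{enumerate}
\end{assumption}

This is automatic when there are no covariates. When $L_t=A_{t-1}$, it holds if each $\sum_zp(a\mid z,s)$ is bounded away from zero. Our key assumption is the following.

\begin{assumption}[Persistence]\label{a:pers}
For each $l\in\cL$, one of these conditions holds.
\begin{enumerate}[label=(P\arabic*),nosep]
\item $\cU$ is finite and the matrix $R_l$ is invertible.
\item $\inf_uR_l(u,\{u\})>1/2$.
\item $R_l$ is reversible with respect to a probability measure $\pi_l$, and $\int fR_lf\,d\pi_l>0$ for all nonzero $f\in L^2(\pi_l)$. For each $t$, the law of $U_t$ has a density in $L^2(\pi_l)$ with respect to $\pi_l$.
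\end{enumerate}
\end{assumption}

A finite-state confounder that evolves as a continuous-time Markov chain between visits always satisfies (P1), because a matrix exponential is invertible. A reversible continuous-time process, such as a reversible diffusion, satisfies the first part of (P3), because its transition operator is $e^{-H}$ for a nonnegative self-adjoint $H$. Condition (P2) places no restriction on where the confounder goes when it changes.

By a \emph{model} we mean a specification of $\cU,\mu,Q_a,p$ and $e_t$.

\begin{theorem}\label{thm:id}
Consider two models satisfying Assumptions \ref{a:dyn}--\ref{a:pers}, possibly with different latent spaces and different cases of Assumption \ref{a:pers}. Suppose they give the same law to $O_N$ for every $N$. Then, for every $T$ and $\ol a\in\cA^T$, they give the same joint law to
\[
\big(L_t,\;p(S_t),\;Y_t\big)_{t\le T}
\]
under the regime $\ol a$. In particular, the parameter of the MSMM \eqref{eq:msmm} is identified. If both models have at most $d$ latent states, agreement for $N=(2d-1)|\cL|$ suffices.
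\end{theorem}

Since the law of $(L_t,p(S_t))$ is identified, one can learn how strongly the unmeasured confounder predicts compliance. Regimes that react to past covariates and outcomes are covered as well: their laws are sums of restrictions of the static laws.

We now describe the mechanism. For bounded measurable $\varphi$, define operators on bounded measurable functions $f$ of $s$ by
\[
P_a^\varphi f(s)=\int\varphi(y)f(s')\,Q_a(s,dy,ds'),\qquad
K_{az}^\varphi f(s)=p(a\mid z,s)\,P_a^\varphi f(s).
\]
We omit $\varphi$ when $\varphi\equiv1$. We write $\one$ for the constant function, $\mu f=\int f\,d\mu$, and $E_l$ for multiplication by the indicator that the covariate equals $l$. A function and the operator of multiplication by it share the same symbol. Counterfactual moments are products of the $P_a^\varphi$, for example
\begin{equation}\label{eq:target}
\EE\{\varphi(Y_{T,\ol a})\}=\mu P_{a_1}\cdots P_{a_{T-1}}P_{a_T}^\varphi\one .
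\end{equation}
Observed moments are products of the $K_{az}^\varphi$. Call
\[
X=E_{l_1}K_{a_1z_1}^{\varphi_1}E_{l_2}\cdots K_{a_mz_m}^{\varphi_m}E_{l_{m+1}}
\]
a \emph{word} of length $m\ge0$. A product of two words is a word or zero. Since $\sum_lE_l=I$, the linear combinations of words form an algebra containing $I$ and every $K_{az}^\varphi$.

\begin{lemma}\label{lem:words}
Under Assumptions \ref{a:dyn}--\ref{a:iv}, $\mu Xf=\EE\{W_Xf(S_{m+1})\}$ for each word $X$ and bounded $f$, where
\[
W_X=\ind\{L_{m+1}=l_{m+1}\}\prod_{t=1}^m\frac{\ind\{L_t=l_t,Z_t=z_t,A_t=a_t\}\,\varphi_t(Y_t)}{e_t(z_t)} .
\]
Hence the law of $O_m$ determines $\mu X\one$.
\end{lemma}

\begin{proof}
Given everything before $Z_t$, the variable $\ind\{Z_t=z,A_t=a\}\varphi(Y_t)f(S_{t+1})/e_t(z)$ has mean $K_{az}^\varphi f(S_t)$. Apply this for $t=m,m-1,\ldots,1$.
\end{proof}

The task is therefore to build $P_a^\varphi$ out of words. By the exclusion restriction, $K_{az}$ and $K_{az'}$ share the factor $P_a$. Persistence lets us cancel the motion of the confounder using polynomials in the observed operators. What remains is multiplication by $p(a\mid z,s)$, up to an unknown factor that does not depend on $z$. Relevance and the constraints $\sum_ap(a\mid z,s)=1$ determine that factor. We can then divide by the latent propensity. In the simplest case these steps collapse to one formula.

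\begin{example}[An operator Wald formula]\label{ex:wald}
Let $A_t$ and $Z_t$ be binary, $Y_t\in[0,1]$, and $L_t=A_{t-1}$. Suppose $p$ and $Q_a$ do not depend on $L_t$, so that the operators act on functions of $u$ and $P_a=R_a$. Put $G_a^\varphi=K_{a,a}^\varphi-K_{a,1-a}^\varphi=\Delta P_a^\varphi$. If $G_0$ is invertible, then $K_{01}G_0^{-1}=p(0\mid1,\cdot)/\Delta$, and so
\begin{equation}\label{eq:wald}
P_1^\varphi=K_{11}^\varphi+K_{01}\,G_0^{-1}G_1^\varphi .
\end{equation}
The ratio $G_0^{-1}G_1^\varphi=R_0^{-1}P_1^\varphi$ is a ratio of instrument contrasts in which the compliance score cancels state by state.

Suppose $\Delta\ge\delta>0$ and $R_0(u,\{u\})\ge\sigma>1/2$. Then $\|I-G_0\|\le1-\delta(2\sigma-1)$ in the supremum norm. Replace $G_0^{-1}$ in \eqref{eq:wald} by $\sum_{j<k}(I-G_0)^j$ and apply Lemma \ref{lem:words}. With $W_t$ as in \eqref{eq:W}, the mean first outcome under treatment is
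\begin{align*}
\EE(Y_{1,1})=\EE\bigg[\frac{Z_1}{e_1(1)}\bigg\{A_1Y_1+(1-A_1)\sum_{j=1}^k(-1)^{j-1}\binom kj\,W_{j+1}(1)\,Y_{j+1}\prod_{t=2}^{j}W_t(0)\bigg\}\bigg]+r_k .
\end{align*}
The remainder is $r_k=\mu\{p(0\mid1,\cdot)/\Delta\}(I-G_0)^kG_1^{\id}\one$, so $|r_k|\le\delta^{-1}\{1-\delta(2\sigma-1)\}^k$. A subject who declines treatment at the first visit contributes the outcome at the first later visit at which treatment is taken. The signed weights correct both for the selection of that visit and for the movement of the confounder in between.
\end{example}

\begin{example}[Gaussian confounder, binary data]
Let $Z_t,A_t,Y_t$ be binary, $L_{t+1}=A_t$, and
\[
U_{t+1}=\alpha(A_t)+\rho U_t+\epsilon_t,\qquad 0<\rho<1,
\]
where $U_1$ and the innovations $\epsilon_t$ are standard normal. Each $R_l$ is reversible for a normal law $\pi_l$ of variance $(1-\rho^2)^{-1}$, and has a complete set of eigenfunctions with eigenvalues $\rho^j$, $j\ge0$. The law of $U_t$ is dominated by a finite sum of normal laws with at most that variance, so (P3) holds. Theorem \ref{thm:id} applies for every outcome mechanism, and for every propensity bounded away from $0$ and $1$ with $\Delta\neq0$. The analyst need not know that the confounder is Gaussian or scalar.
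\end{example}

\begin{example}[Survival]
Let one value of $L_t$ denote death and be absorbing. After death, freeze $U_t$ and generate artificial instruments and treatments from a fixed matrix of rank $|\cA|$. Assumptions \ref{a:rel}--\ref{a:pers} then hold at that value. If the assumptions hold at the other values, Theorem \ref{thm:id} identifies the counterfactual survival curve of each regime, although no subject has the event twice.
\end{example}

\begin{remark}[Transient confounders]
Let $A_t$ and $Z_t$ be binary. Suppose a second unmeasured variable $V_t$ is drawn before $Z_t$ at each visit, from a fixed kernel given $S_t$. Let it affect $A_t$ and $Y_t$, but not the law of $S_{t+1}$ given $S_t$ and $A_t$. If the compliance score given $(S_t,V_t)$ is free of $V_t$, Theorem \ref{thm:id} remains true, with $p$ and $Q_a$ averaged over $V_t$.

To see this, define $K_{az}^\varphi f(s)$ as the mean of $\ind\{A_t=a\}\varphi(Y_t)f(S_{t+1})$ given $S_t=s$ and $Z_t=z$. Lemma \ref{lem:words} and the formula $K_{az}=p(a\mid z,\cdot)P_a$ still hold, so Steps 1--3 of Appendix \ref{app:id} are unchanged. In Step 4, use $K_{a,a}^\varphi-K_{a,1-a}^\varphi=\Delta P_a^\varphi$ and multiply by $\Delta^{-1}\ind\{|\Delta|>1/k\}$. In this model, independent compliance type is needed only for the transient confounder.
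\end{remark}

\section{Converse}\label{sec:converse}

Theorem \ref{thm:id} does not conflict with the partial converse of \citet[Section 4]{michael}. That result concerns weights that use the history through time $T$ and multiply the residual of the outcome at $T$. Our formulas use visits after $T$.

We next show that the main conditions cannot be weakened. Except in part (d), the treatment and instrument are binary and there are no covariates. We say that identification \emph{fails} in a class if two of its models give the same law to every $O_N$ but different values to $\EE(Y_{1,1})$.

\begin{theorem}\label{thm:converse}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $R$ be a finite stochastic matrix with positive entries. Among models that satisfy Assumptions \ref{a:dyn}--\ref{a:rec} with confounder kernel $R$, counterfactual laws are identified if and only if $R$ is invertible.
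\item Let $\sigma\in[0,1]$. Among models that satisfy Assumptions \ref{a:dyn}--\ref{a:rec} with $R(u,\{u\})\ge\sigma$ for all $u$, counterfactual laws are identified if and only if $\sigma>1/2$.
\item Identification fails if Assumption \ref{a:pers} is replaced by the condition that $U_t$ moves by a measure-preserving bijection of a standard Borel space. It also fails for a binary confounder that never changes, if $p$ and $Q_a$ may depend on $t$.
\item For any $|\cA|\ge2$ and $\sigma<1$, identification fails if the rank in Assumption \ref{a:rel} is lowered to $|\cA|-1$, even for a binary confounder with $R_l(u,\{u\})\ge\sigma$.
\item For each $N\ge1$ there are two models satisfying Assumptions \ref{a:dyn}--\ref{a:pers}, with $N+1$ latent states, $R=I$, $\Delta\ge1/2$ and binary outcomes, that give the same law to $O_N$ and whose values of $\EE(Y_{1,1})$ differ by at least $(4e)^{-N}$.
\end{enumerate}
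\end{theorem}

Part (c) explains why invertibility alone is enough only on finite spaces. By part (e) and Theorem \ref{thm:id}, the follow-up needed for $d$ latent states and no covariates lies between $d$ and $2d-1$ visits. Without a bound on the latent space, no finite follow-up gives exact identification. The next section shows that under (P2) a logarithmic number of visits is nevertheless enough for estimation.

\section{Estimation}\label{sec:estimation}

Suppose we observe $n\ge2$ independent subjects, that $Y_t\in[0,1]$, and that the functions $e_t$ are known, as in a trial with repeated randomized encouragement. Fix $c\in(0,1/3]$. Call a model \emph{$c$-regular} if it satisfies Assumptions \ref{a:dyn}--\ref{a:rec} in the following uniform sense. The quantities $e_t$, $h$, and the smallest singular value of $p(s)$ are at least $c$. The paths in Assumption \ref{a:rec}(ii) can be chosen with $k\le|\cL|$ and product at least $c$. Write $\psi=\EE(Y_{T,\ol a})$.

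\begin{theorem}\label{thm:est}
For every $T$ and $\ol a$ the following hold, with constants $C,\gamma>0$ depending only on $c,|\cA|,|\cZ|,|\cL|$ and, in (b), on $d$.
\begin{enumerate}[label=(\alph*)]
\item There is a weighted sample mean $\hat\psi$, using at most $C(T+\log n)$ visits per subject, such that
\[
\{\EE(\hat\psi-\psi)^2\}^{1/2}\le C^Tn^{-\gamma}
\]
in every $c$-regular model with $R_l(u,\{u\})\ge1/2+c$ for all $l,u$.
\item There is a minimum distance estimator $\hat\psi$, using at most $CT$ visits per subject, such that
\[
\{\EE(\hat\psi-\psi)^2\}^{1/2}\le C^Tn^{-1/2}
\]
in every $c$-regular model with $|\cU|\le d$ and $|\det R_l|\ge c$ for all $l$.
\end{enumerate}
\end{theorem}

The rate in (a) involves neither the dimension of the confounder nor any smoothness. By Theorem \ref{thm:converse}(e), a polynomial rate cannot in general be attained with $o(\log n)$ visits. The bound in (b) needs no separation between latent states and no lower bound on their probabilities. It therefore holds uniformly near models in which states merge or confounding disappears. Both bounds give finite-sample confidence intervals through Markov's inequality, although the constants are far from optimized.

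\section{Discussion}\label{sec:discussion}

A time-varying instrument can identify an MSM even when the unmeasured confounder determines who complies, who benefits, and how the subject's condition evolves. Our assumptions and those of \citet{michael} are not nested. They allow arbitrary dependence on time and history and need only a terminal outcome. We need time-homogeneous Markov dynamics, a persistent confounder, covariate values that can recur, and outcomes ascertained at each visit. In return, compliance is restricted only by relevance.

Several questions remain. We have treated finite-valued measured covariates, and Assumption \ref{a:rec} excludes covariates such as age that cannot return to an earlier value. We do not know the best exponent $\gamma$ in Theorem \ref{thm:est}(a), and we have proved no rate under (P3). Finally, the estimators were chosen for ease of analysis, and we have not studied their finite-sample performance.

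\begin{thebibliography}{99}\small

\bibitem[Chen and Zhang(2023)]{chen2023}
Chen, S. and Zhang, B. (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. \emph{J. R. Stat. Soc. B} 85.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

\bibitem[Chernozhukov et~al.(2013)]{chernozhukov2013}
Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

\bibitem[Cui et~al.(2023)]{cui2023}
Cui, Y., Michael, H., Tanser, F. and Tchetgen Tchetgen, E. (2023). Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. \emph{Biometrika} 110.

\bibitem[de~Paula and Tamer(2026)]{depaula2026}
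de Paula, \'A. and Tamer, E. (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

\bibitem[Fu et~al.(2022)]{fu2022}
Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y. and Kosorok, M. (2022). Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.

\bibitem[Han(2021)]{han2021}
Han, S. (2021). Identification in nonparametric models for dynamic treatment effects. \emph{J. Econometrics} 225.

\bibitem[Higgins and Jochmans(2025)]{higgins2025}
Higgins, A. and Jochmans, K. (2025). Learning Markov processes with latent variables. \emph{Econometric Theory}, published online.

\bibitem[Hu and Schennach(2008)]{hu2008}
Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

\bibitem[Hu and Shum(2012)]{hu2012}
Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171.

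\bibitem[Jaeger(2000)]{jaeger2000}
Jaeger, H. (2000). Observable operator models for discrete stochastic time series. \emph{Neural Computation} 12.

\bibitem[Michael et~al.(2024)]{michael}
Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. \emph{J. Amer. Statist. Assoc.} 119. Section numbers refer to arXiv:2004.11769.

\bibitem[Paz(1971)]{paz1971}
Paz, A. (1971). \emph{Introduction to Probabilistic Automata}. Academic Press.

\bibitem[Robins(1994)]{robins1994}
Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods} 23.

\bibitem[Robins(1998)]{robins1998}
Robins, J. M. (1998). Marginal structural models. \emph{1997 Proceedings of the American Statistical Association, Section on Bayesian Statistical Science}.

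\bibitem[Sojitra and Syrgkanis(2024)]{sojitra2024}
Sojitra, R. and Syrgkanis, V. (2024). Dynamic local average treatment effects. arXiv:2405.01463.

\bibitem[Tennenholtz et~al.(2020)]{tennenholtz2020}
Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. \emph{Proc. AAAI} 34.

\bibitem[Wang and Tchetgen~Tchetgen(2018)]{wang2018}
Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{J. R. Stat. Soc. B} 80.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, R., Chan, K. C. G. and Gao, F. (2026). Principal treatment effects with time-varying nonadherence: instrumented hidden Markov models for survival outcomes. arXiv:2612.00904.

\bibitem[Xu et~al.(2023)]{xu2023}
Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. \emph{Proc. ICML}. arXiv:2212.14468.

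\bibitem[Ying et~al.(2023)]{ying2023}
Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. (2023). Proximal causal inference for complex longitudinal studies. \emph{J. R. Stat. Soc. B} 85.

\end{thebibliography}

\appendix

\section{Appendix: Proof of Theorem \ref{thm:id}}\label{app:id}

Let the two models have latent spaces $\cU,\cU'$ and initial laws $\mu,\mu'$. We work on the disjoint union $\cL\times(\cU\sqcup\cU')$. Each function or operator is defined on each part by the corresponding model. Put $\nu=\mu-\mu'$ and
\[
\cN=\{f\text{ bounded and measurable}:\ \nu Xf=0\text{ for every word }X\}.
\]
This is a linear space, closed under uniformly bounded pointwise limits of sequences. Summing over the words $E_l$ shows that $\nu f=0$ for $f\in\cN$. By Lemma \ref{lem:words}, $\one\in\cN$. This is our only use of the equality of the observed laws.

Call an operator \emph{admissible} if it maps $\cN$ into $\cN$. Admissible operators form an algebra, which contains all words. We show that it contains every $P_a^\varphi$.

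\medskip\noindent\emph{Step 1: cancelling the motion of the confounder.} Let
\[
\Gamma=|\cZ|^{-1}\sum_{l,a,z}E_lK_{az}E_l .
\]
By \eqref{eq:factor}, $\Gamma$ acts on each section $f(l,\cdot)$ separately, as $\Gamma_l=h(l,\cdot)R_l$. Also by \eqref{eq:factor},
\begin{equation}\label{eq:D}
K_{az}=D_{az}\Gamma,\qquad\text{where}\quad
D_{az}f(l,u)=p(a\mid z,l,u)\sum_{l'}\frac{g_a(l'\mid l,u)}{h(l',u)}\,f(l',u).
\end{equation}
The operator $D_{az}$ is bounded by Assumption \ref{a:rec}(i), and it leaves the argument $u$ unchanged. We claim that it is admissible.

Let $\chi(x)$ be the product of $\det(I-x\Gamma_l^{-1})$ over all $l$, in either model, for which (P1) holds. An empty product is $1$. Since $\chi(0)=1$,
\[
q_k(x)=\{1-(1-x)^k\chi(x)\}/x
\]
is a polynomial. Fix $f\in\cN$ and put $f_k=(I-\Gamma)^k\chi(\Gamma)f$. The operator $K_{az}q_k(\Gamma)$ is a linear combination of words, so by \eqref{eq:D}, for every word $X$,
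\begin{equation}\label{eq:limit}
0=\nu XK_{az}q_k(\Gamma)f=\nu XD_{az}f-\nu XD_{az}f_k .
\end{equation}
Let $X$ have length $m$. Since $W_X$ and $1/h$ are bounded, Lemma \ref{lem:words} gives
\[
|\mu XD_{az}f_k|\le C_X\sum_l\EE|f_k(l,U_{m+1})|,
\]
with $C_X$ independent of $k$. The same bound holds in the second model. We check that each expectation on the right tends to zero.

Under (P1), $\chi(\Gamma_l)=0$ by the Cayley--Hamilton theorem, so $f_k(l,\cdot)=0$.

Under (P2), write $\sigma(u)=R_l(u,\{u\})$ and $h(u)=h(l,u)\le1$. In the supremum norm,
\begin{equation}\label{eq:lazy}
\|I-\Gamma_l\|\le\sup_u\big[1-h(u)\sigma(u)+h(u)\{1-\sigma(u)\}\big]=1-\inf_uh(u)\{2\sigma(u)-1\}<1 .
\end{equation}
Hence $f_k(l,\cdot)\to0$ uniformly.

Under (P3), give $L^2(\pi_l)$ the equivalent inner product $\langle v,v'\rangle=\int vv'h^{-1}\,d\pi_l$. Then $\langle v,\Gamma_lv'\rangle=\int vR_lv'\,d\pi_l$, so $\Gamma_l$ is self-adjoint. For $v\ne0$,
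\[
0<\langle v,\Gamma_lv\rangle\le\int v^2\,d\pi_l\le\langle v,v\rangle .
\]
The spectral measure of $\Gamma_l$ is therefore carried by $(0,1]$, and $(I-\Gamma_l)^k\to0$ strongly by dominated convergence. Thus $f_k(l,\cdot)\to0$ in $L^2(\pi_l)$. The law of $U_{m+1}$ has a density in $L^2(\pi_l)$, so the Cauchy--Schwarz inequality gives $\EE|f_k(l,U_{m+1})|\to0$.

Letting $k\to\infty$ in \eqref{eq:limit} shows that $D_{az}f\in\cN$, as claimed.

\medskip\noindent\emph{Step 2: the propensity up to a factor.} Put $\bar p_a(s)=\sum_zp(a\mid z,s)$, which is positive by Assumption \ref{a:rel}. For fixed $u$, the operator $D=\sum_{a,z}D_{az}$ acts on $f(\cdot,u)$ as the nonnegative matrix
\[
D(u)_{ll'}=\sum_a\bar p_a(l,u)\,g_a(l'\mid l,u)/h(l',u).
\]
The admissible operator
\begin{equation}\label{eq:M}
M_{za}=\sum_lE_lD_{az}(I+D)^{|\cL|}E_l
\end{equation}
changes neither $l$ nor $u$. It is multiplication by the bounded function
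\[
M_{za}(s)=p(a\mid z,s)\,w_a(s),\qquad
w_a(l,u)=\sum_{l'}\frac{g_a(l'\mid l,u)}{h(l',u)}\big[\{I+D(u)\}^{|\cL|}\big]_{l'l}.
\]
We have $D(u)_{ll'}>0$ whenever $g_a(l'\mid l,u)>0$ for some $a$. The $(l',l)$ entry of $\{I+D(u)\}^{|\cL|}$ is positive whenever $l'=l$ or a path of such transitions leads from $l'$ to $l$. Assumption \ref{a:rec}(ii) therefore gives $w_a(s)>0$ for all $a$ and $s$.

\medskip\noindent\emph{Step 3: the propensity itself.} The matrix $M(s)=(M_{za}(s))=p(s)\operatorname{diag}\{w_a(s)\}$ has full column rank. The rows of $p(s)$ sum to one, so the vector $x(s)=(1/w_a(s))_a$ solves $M(s)x=\one$. Hence
\begin{equation}\label{eq:p}
p(a\mid z,s)=M_{za}(s)\,\big[\{M(s)^\top M(s)\}^{-1}M(s)^\top\one\big]_a .
\end{equation}
Thus $p(s)$ is a Borel function of $M(s)$, and it is the same function in both models.

Take a compact box containing the range of $M$. Consider the bounded Borel functions $F$ on the box for which multiplication by $F(M)$ is admissible. They form a linear space that contains the polynomials, by Step 2. This space is closed under uniformly bounded pointwise limits, because $\cN$ is. By the functional monotone class theorem it contains all bounded Borel functions. By \eqref{eq:p}, multiplication by any bounded Borel function of $p(s)$ is admissible.

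\medskip\noindent\emph{Step 4: intervention.} For $f\in\cN$, Step 3 shows that
\[
\min(k,1/\bar p_a)\sum_zK_{az}^\varphi f=\min(k\bar p_a,1)\,P_a^\varphi f
\]
belongs to $\cN$. These functions are uniformly bounded and converge pointwise to $P_a^\varphi f$. So $P_a^\varphi$ is admissible. For bounded Borel $F_t$ and $\varphi_t$ it follows that
\[
\nu\,\big\{E_{l_1}F_1(p)P_{a_1}^{\varphi_1}\big\}\cdots\big\{E_{l_T}F_T(p)P_{a_T}^{\varphi_T}\big\}\one=0 .
\]
That is, $\prod_{t\le T}\ind\{L_t=l_t\}F_t(p(S_t))\varphi_t(Y_t)$ has the same mean under the regime $\ol a$ in the two models. Such products determine the joint law.

\medskip\noindent\emph{Step 5: finite follow-up.} We use the classical dimension argument for equivalence of automata \citep{paz1971}. Suppose both models have at most $d$ latent states. Let $\mathcal V_m$ be the span of the functions $X\one$ over words of length at most $m$. Then $\dim\mathcal V_0=|\cL|$ and $\dim\mathcal V_m\le2d|\cL|$. Moreover, $\mathcal V_{m+1}$ is spanned by $\mathcal V_0$ and the functions $E_lK_{az}^\varphi f$ with $f\in\mathcal V_m$. Once two consecutive spaces agree, all later ones agree with them. Hence $\mathcal V_N$, with $N=(2d-1)|\cL|$, contains $X\one$ for every word $X$. If the laws of $O_N$ agree, $\nu$ vanishes on $\mathcal V_N$ by Lemma \ref{lem:words}. So $\one\in\cN$, and Steps 1--4 apply. \qed

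\section{Appendix: Proof of Theorem \ref{thm:converse}}

In all the constructions the instruments are independent and uniformly distributed. The positive assertions in (a) and (b) follow from Theorem \ref{thm:id}.

\medskip\noindent(a) Suppose $Rr=0$ for a real vector $r\ne0$. Let $\mu$ be the stationary law of $R$, which has positive entries. Then $\mu r=\mu Rr=0$, so $\mu r_+=\mu r_->0$. Set $b(u)=1/4$ if $r(u)>0$ and $b(u)=1/2$ otherwise. Let $p(1\mid z,u)=(z+1/2)b(u)$, so that $\Delta=b>0$. For a binary outcome define
\[
Q_0(u;y,u')=\tfrac12R(u,u'),\qquad
Q_1(u;y,u')=\tfrac12R(u,u')+(2y-1)\,\eta\,\frac{r(u)}{b(u)}\,\mu(u').
\]
For small $\eta\ge0$ these are probability kernels with confounder kernel $R$.

Write $K_{az}^y$ for the matrix $K_{az}^\varphi$ when $\varphi$ is the indicator of $y$. Passing from $\eta=0$ to $\eta>0$ adds to each $K_{az}^y$ a scalar multiple of the rank-one matrix $r\mu$. When $\eta=0$, every row vector $\mu K_{a_1z_1}^{y_1}\cdots K_{a_mz_m}^{y_m}$, $m\ge0$, has the form $vR$, and therefore annihilates $r$. By induction on $m$, these row vectors do not depend on $\eta$. Neither does the observed law. However,
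\[
\EE(Y_{1,1})=\tfrac12+\eta\,\mu(r/b)=\tfrac12+\eta(4\mu r_+-2\mu r_-)=\tfrac12+2\eta\,\mu r_+
\]
does depend on $\eta$.

\medskip\noindent(b) For $\sigma\le1/2$, apply (a) to the $2\times2$ matrix with all entries $1/2$.

\medskip\noindent(c) In the two models of (b), the confounders are independent fair bits, and the law of $Y_t$ depends only on the current bit and treatment. Extend the bits to an independent sequence $(V_j)_{j\in\mathbb Z}$, and take $U_t=(V_{t+j})_{j\in\mathbb Z}$ as the confounder. It moves by the shift, a measure-preserving bijection of $\{0,1\}^{\mathbb Z}$. The observed and counterfactual laws are unchanged, and Assumptions \ref{a:dyn}--\ref{a:rec} hold.

For the second assertion, use the two models of (b) to generate $(U_1,Z_1,A_1,Y_1)$. For $t\ge2$ set $U_t=U_1$, $A_t=Z_t$ and $Y_t=0$.

\medskip\noindent(d) Let $\cA=\{0,\ldots,m\}$, $\cZ=\{1,\ldots,m\}$, $L_1=0$ and $L_{t+1}=A_t$. Let $V_1,\xi_1,V_2,\xi_2,\ldots$ be a Markov chain on $\{-1,1\}$ with $V_1$ uniform. Each term equals the one before with probability $(1+\lambda)/2$, where $0<\lambda<1$. If $Z_t\ge2$, set $A_t=Z_t$. If $Z_t=1$, set $A_t=1$ with probability $1/2+\xi_t/4$, and $A_t=0$ otherwise. Let $Y_t=\xi_t$. We give two models for this observed process.

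In the first, $U_t=\xi_t$ and treatment has no effect on $\xi$ or $Y$. Then $\EE(Y_{1,1})=0$, and the confounder is unchanged between visits with probability $(1+\lambda^2)/2$.

In the second, $U_t=V_t$. Let $p$ be the conditional law of $A_t$ given $(Z_t,V_t)$, and $Q_a$ the conditional law of $(Y_t,L_{t+1},V_{t+1})$ given $V_t$ and $A_t=a$. The treatment determines the instrument, so conditioning also on $Z_t$ does not change this law. Hence Assumption \ref{a:dyn} holds and the model reproduces the observed process. Its counterfactual mean is
\[
\EE(Y_{1,1})=\frac12\sum_{v=\pm1}\EE(\xi_1\mid V_1=v,A_1=1)=\frac12\sum_{v=\pm1}\frac{\lambda v+1/2}{1+\lambda v/2}=\frac{2(1-\lambda^2)}{4-\lambda^2}>0 .
\]
Each treatment has probability at least $1/4$ given $V_t$ and the instrument value that it determines. So $\PP(V_{t+1}\ne V_t\mid V_t,A_t)\le4(1-\lambda^2)/2$.

In both models $p(s)$ has rank $m$ and Assumption \ref{a:rec} holds. For $\lambda$ close to $1$, both confounders stay unchanged with probability greater than $\max(\sigma,1/2)$.

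\medskip\noindent(e) Let $u_i=(N+i)/(2N)$ and $\lambda_i=\prod_{j\ne i}u_j/(u_j-u_i)$ for $i=0,\ldots,N$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\sum_i\lambda_iq(u_i)=q(0)\qquad\text{for every polynomial $q$ of degree at most }N.
\end{equation}
Each $\lambda_i$ is nonzero, and
\[
\Lambda:=\sum_i|\lambda_i|\le\sum_i\frac{(2N)^N}{i!\,(N-i)!}=\frac{(4N)^N}{N!}\le(4e)^N .
\]
In both models let $U$ be constant in time, with $\PP(U=u_i)=|\lambda_i|/\Lambda$, and let $p(1\mid z,u)=zu$. Put $Y_t=A_t\theta(U)$, where $\theta(u_i)=\ind\{\lambda_i>0\}$ in the first model and $\theta(u_i)=\ind\{\lambda_i<0\}$ in the second.

Condition on the first $N$ instruments. A history without treatment has the same probability in both models. Consider a possible history with $j\ge1$ treated visits and $k$ visits at which treatment was offered and declined. Its two probabilities differ by $\pm\Lambda^{-1}\sum_i\lambda_iu_i^j(1-u_i)^k$, which is zero by \eqref{eq:lagrange}. The two values of $\EE(Y_{1,1})=\EE\theta(U)$ differ by $\Lambda^{-1}\sum_i\lambda_i=1/\Lambda$. \qed

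\section{Appendix: Proof of Theorem \ref{thm:est}}

Throughout, words have $\varphi_t\in\{1,\id\}$, and norms are supremum norms. Constants depend only on the quantities named in the theorem. The \emph{length} of a linear combination of words is the greatest length of its words. Its \emph{size} is the sum of the absolute values of its coefficients. Under multiplication, lengths are subadditive and sizes are submultiplicative. We extend $X\mapsto W_X$ linearly. If $X$ has length $m$ and size $\kappa$, then Lemma \ref{lem:words} gives
\begin{equation}\label{eq:weightbound}
\EE W_X=\mu X\one,\qquad |W_X|\le\kappa\,c^{-m}.
\end{equation}

In the notation of Appendix \ref{app:id}, define the multiplication operators
\[
J=\det(M^\top M),\qquad B_a=\Big(\sum_zM_{za}\Big)\big[\adj(M^\top M)M^\top\one\big]_a .
\]
They are fixed polynomials in the $M_{za}$, and $B_a=J\bar p_a$ by \eqref{eq:p}. In a $c$-regular model we have $\bar p_a\ge c$ and $w_a\ge c^{|\cL|+1}$, and the $w_a$ are bounded above. Since $J=\det(p^\top p)\prod_aw_a^2$, it follows that $c_1\le B_a\le C_1$ for positive constants $c_1,C_1$. In both parts of the theorem $\Gamma$ is invertible, and
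\begin{equation}\label{eq:rational}
D_{az}=K_{az}\Gamma^{-1},\qquad P_a^\varphi=JB_a^{-1}\sum_zK_{az}^\varphi .
\end{equation}
Together with \eqref{eq:M}, these formulas build $P_a^\varphi$ from words by sums, products, and the inversion of $\Gamma$ and $B_a$.

\medskip\noindent(a) Call an operator $V$, defined in each model of the class, \emph{expandable} if $V=\sum_{j\ge0}V_j$, where the $V_j$ are linear combinations of words whose coefficients do not depend on the model, and for some $C_0$ and $\theta<1$,
\begin{equation}\label{eq:expand}
\operatorname{length}(V_j)\le C_0(j+1),\qquad \operatorname{size}(V_j)\le C_0^{j+1},\qquad \|V_j\|\le C_0\theta^j
\end{equation}
throughout the class. Words are expandable. So are linear combinations and, by taking Cauchy products, products of expandable operators.

We claim that if $V$ is expandable and $\|V\|\le\rho<1$ throughout the class, then $(I-V)^{-1}$ is expandable. Choose $r>1$ with $r\rho<1$. Group the terms of $V$ into blocks $V'_j=\sum_{jb\le i<(j+1)b}V_i$. Then
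\[
\|V'_0\|\le\rho+\frac{C_0\theta^b}{1-\theta},\qquad \|V'_j\|\le\frac{C_0\theta^{jb}}{1-\theta}\quad(j\ge1).
\]
For a large fixed $b$, therefore, $\sum_jr^{j+1}\|V'_j\|\le\rho'<1$ throughout the class. The blocks satisfy the first two bounds in \eqref{eq:expand} with a larger constant $C_0'$. Let $H_0=I$, and for $k\ge1$ let $H_k$ be the sum of all products $V'_{j_1}\cdots V'_{j_i}$ with $(j_1+1)+\cdots+(j_i+1)=k$. There are at most $2^k$ such products, so $H_k$ has length at most $C_0'k$ and size at most $(2C_0')^k$. Also $\sum_kr^k\|H_k\|\le1/(1-\rho')$. By absolute convergence, $\sum_kH_k=\sum_iV^i=(I-V)^{-1}$. This proves the claim.

By \eqref{eq:lazy}, $\|I-\Gamma\|\le1-2c^2$, so $\Gamma^{-1}$ is expandable. Hence so are $D_{az}$, $M_{za}$, $J$ and $B_a$. Since $\|I-B_a/C_1\|\le1-c_1/C_1$, so is $B_a^{-1}$. By \eqref{eq:rational}, the operators $P_a$ and $P_a^{\id}$ are expandable, and we may take common constants $C_0\ge1$ and $\theta\in(0,1)$.

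Insert their expansions in \eqref{eq:target}, and keep the products whose indices satisfy $j_1+\cdots+j_T\le k$. Call the sum $X_k$. It has at most $2^{k+T}$ such products, so its length is at most $C_0(k+T)$ and its size is at most $(2C_0)^{k+T}$. The discarded products have total norm at most
\[
C_0^T\sum_{j_1+\cdots+j_T>k}\theta^{j_1+\cdots+j_T}\le C_0^T(1-\theta^{1/2})^{-T}\theta^{k/2}.
\]
Let $\hat\psi$ be the sample mean of $W_{X_k}$. By \eqref{eq:weightbound}, for a constant $C_2>1$,
\[
\{\EE(\hat\psi-\psi)^2\}^{1/2}\le C_2^T\big(\theta^{k/2}+C_2^kn^{-1/2}\big).
\]
Taking $k=\lfloor\log n/(4\log C_2)\rfloor$ proves (a).

\medskip\noindent(b) Take any two models in the class and work on their disjoint union, which has at most $2d|\cL|$ states. The matrices $\Gamma$ and $B_a$ have bounded norms, and their determinants are bounded away from zero. By the Cayley--Hamilton theorem, the inverse of each is a polynomial in that matrix, of degree less than $2d|\cL|$ and with bounded coefficients. By \eqref{eq:M} and \eqref{eq:rational}, each of $P_a$ and $P_a^{\id}$ equals a linear combination of words of length at most $N_0$ and size at most $C_3$. The coefficients depend on the pair of models, but they are common to both, and the constants $N_0,C_3$ are uniform over pairs.

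Let $\mathcal W$ be the finite set of words of length at most $N_0T$. Write $\vartheta=(\mu X\one)_{X\in\mathcal W}$ for the moment vector of a model. By \eqref{eq:target}, any two models in the class satisfy
\begin{equation}\label{eq:lipschitz}
|\psi-\psi'|\le C_3^T\|\vartheta-\vartheta'\|_\infty .
\end{equation}
Let $\hat\vartheta$ be the vector of sample means of the $W_X$. By \eqref{eq:weightbound},
\[
\EE\|\hat\vartheta-\vartheta\|_\infty^2\le|\mathcal W|\,c^{-2N_0T}/n\le C_4^T/n .
\]
Fix a sequence of models in the class whose moment vectors are dense among those of the class. Select the first whose moment vector $\vartheta'$ comes within $n^{-1/2}$ of the smallest distance to $\hat\vartheta$, understood as an infimum. Let $\hat\psi$ be its counterfactual mean. Then $\|\vartheta'-\vartheta\|_\infty\le2\|\hat\vartheta-\vartheta\|_\infty+n^{-1/2}$, and \eqref{eq:lipschitz} proves (b). \qed

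\end{document}
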